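# Adaptive estimation in mixtures of nonparametric autoregressions

Claude

*Autonomous unpublished manuscript*

We study finite mixtures of nonparametric regressions or first order autoregressions. The state probabilities, the trend functions and a common volatility function depend on a scalar covariate, and the common innovation law is unknown. With two or more states and nonnormal innovations, the Gaussian quasi likelihood is shown to have the wrong population maximiser for almost all parameter values. We replace it by an estimate based on characteristic functions, constructed on an interval where the functions are smooth, all states occur and the trends do not meet. It is asymptotically normal at the usual nonparametric rate for every innovation law with four moments and unbounded support. Apart from a mild design condition, this needs only an algebraic condition which is necessary for identification when the law and the overall level of the noise are unrestricted. If the Fisher information is finite, the asymptotic covariance equals that of local maximum likelihood with known innovation density. The number of states is estimated consistently.

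**Keywords:** nonparametric autoregression; mixture; adaptive estimation; volatility function; identifiability; empirical characteristic function; local polynomials

*AMS Subject Classification*: 62G08; 62G20; 62M10

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be pairs of real random variables generated by switching between $M$ nonlinear models,

$$Y_t=\sum_{k=1}^M Z_{tk}\{m_k(X_t)+s(X_t)\varepsilon_{t,k}\}.\tag{1}$$

The main cases are regression with independent pairs and the autoregression $X_t=Y_{t-1}$. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$. The hidden vector $Z_t=(Z_{t1},\dots,Z_{tM})$ equals the $k$th unit vector with conditional probability $\pi_k^0(X_t)$ given $\mathcal F_t$. The innovations $\varepsilon_{t,k}$ are independent of $(\mathcal F_t,Z_t)$ and have a common law $F$ with mean 0 and variance 1. We want to estimate

$$\vartheta_0(x)=\big(\pi_1^0(x),\dots,\pi_{M-1}^0(x),m_1(x),\dots,m_M(x),s(x)\big)^{\mathrm T}$$

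without knowing $F$.

This model is due to Franke, Stockis, Tadjuidje-Kamgaing, and Li (2011), who maximise a kernel weighted Gaussian mixture likelihood. Their main result, their Theorem A.3, gives consistency for $\alpha$-mixing autoregressions whose innovations have a positive continuous density and more than four moments. Normality is not required, but $\vartheta_0(x)$ is assumed to maximise the limit of the Gaussian criterion. Misspecified normal mixtures are known to be biased in examples (Gray 1994). We show that this is the rule: for $M\ge2$ and any nonnormal $F$, almost no value of $\vartheta_0(x)$ is even a stationary point of that limit. A distribution-free theory therefore needs another estimate.

Later work has restricted the innovations in various ways. Huang, Li, and Wang (2013) prove asymptotic normality for normal errors, and Skhosana and Yao (2026) use contaminated normal errors. For two components with symmetric errors and independent data, Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017) obtain the minimax rate and a normal limit with sandwich covariance; compare also Werner, Holzmann, and Vandekerkhove (2020).

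Without symmetry, identification has to come from variation in the covariate. This idea appears in Hunter and Young (2012) for linear trends. Kitamura and Laage (2018) develop it for nonparallel nonparametric trends, treat covariate dependent probabilities, and construct estimates with polynomial rates. Aragam and Yang (2023) prove uniform consistency for constant probabilities, errors which are Gaussian convolutions, and trends which are well separated at one point. These arguments use errors that are independent of the covariate, so they do not cover an unknown function $s$. Several of the papers mentioned do allow features that we exclude, such as state dependent error laws or crossing trends.

We show that, in the full model (1) with any $M$, ignorance of $F$ costs nothing to first order. Our estimate uses an interval $J$ on which $\vartheta_0$ is smooth, the state probabilities are positive and the trends do not meet. We assume that $F$ has four moments and unbounded support, and we impose a design condition (D) and an identifiability condition (R), both stated in Section 2. Theorem A.7 then gives asymptotic normality. If, in addition, $F$ has finite Fisher information for location and scale, $\vartheta_0$ is twice continuously differentiable and the bandwidth $h$ is of order $N^{-1/5}$, the local linear version satisfies

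$$\sqrt{Nh}\left\{\hat\vartheta(x)-\vartheta_0(x)-\frac{h^2}{2}\vartheta_0''(x)\int u^2K(u)\,\mathrm du\right\}\xrightarrow{\ \mathrm d\ }\mathcal N\left(0,\ \frac{\int K^2(u)\,\mathrm du}{g(x)}\,\mathcal I(x)^{-1}\right)\tag{2}$$

at interior points $x$ of $J$. Here $K$ is the kernel, $g$ is the density of $X_t$, and $\mathcal I(x)$ is the Fisher information of the mixture with *known* $F$.

The limit (2) is that of local linear maximum likelihood with known innovation density (Aerts and Claeskens 1997), and it is in this sense that we call the estimate adaptive. For $M=1$, adaptivity was proved by Linton and Xiao (2007) and, with a volatility function, by Jin, Su, and Xiao (2015). We know of no such result for $M\ge2$. It requires no symmetry, no mixing rate and no small parameter set around the true value, and it covers parallel trends if the volatility or the state probabilities vary suitably.

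Section 2 derives estimating equations which do not involve $F$. Section 3 turns them into an algorithm whose last step is an ordinary local smoother, and Section 4 checks (R) in examples. The formal statements and all proofs are collected in the appendix.

## 2. Local estimating equations

We write $\vartheta=(\pi_1,\dots,\pi_{M-1},\mu_1,\dots,\mu_M,\sigma)^{\mathrm T}$ and $\pi_M=1-\pi_1-\dots-\pi_{M-1}$. For a fixed constant $C_0$, which may be arbitrarily large, let

$$\Theta=\{\vartheta;\ \pi_1,\dots,\pi_M\ge0,\ -C_0\le\mu_1\le\dots\le\mu_M\le C_0,\ C_0^{-1}\le\sigma\le C_0\}.$$

Each $\vartheta$ determines a mixture, a standardised mixing law and its characteristic function,

$$P_\vartheta=\sum_{k=1}^M\pi_kF\left(\frac{\cdot-\mu_k}{\sigma}\right),\qquad G_\vartheta=\sum_{k=1}^M\pi_k\delta_{\mu_k/\sigma},\qquad a_\vartheta(v)=\sum_{k=1}^M\pi_k\mathrm e^{\mathrm iv\mu_k/\sigma}.$$

For $\vartheta=\vartheta_0(x)$, we write $P_x,G_x,a_x$. Thus $P_{X_t}$ is the conditional law of $Y_t$ given $\mathcal F_t$. The characteristic function of $F$ is denoted by $f$, and the standard normal density by $\varphi$. Our assumptions are as follows.

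**(K)** The kernel $K$ is a symmetric, bounded, Riemann integrable probability density with compact support.

**(F)** $F$ has mean 0, variance 1, a finite fourth moment and unbounded support.

**(J)** $J$ is a compact interval of positive length on which $\vartheta_0$ is continuously differentiable and takes values in the interior of $\Theta$.

**(D)** The $X_t$ have a common density $g$ which is continuous and positive on $J$. For each $\gamma>0$,
$$\frac{\#\{t\le N;\ X_t\in I\}}{N\int_Ig(z)\,\mathrm dz}\xrightarrow{\ \mathrm p\ }1$$
uniformly over the intervals $I\subseteq J$ of length at least $N^{\gamma-1}$.

**(R)** If $H_x$, $x\in J$, are probability measures with at most $M$ support points each, and $G_x*H_y=G_y*H_x$ for all $x,y\in J$, then $H_x=G_x*\delta_c$ for some $c\in\mathbb R$ and all $x\in J$.

Condition (D) holds for i.i.d. designs whose density is continuous and positive on $J$. It also holds for every stationary autoregression (1) with $\inf s>0$ and a bounded, continuous, positive innovation density (Lemma A.5).

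The rigidity condition (R) says that no part of the mixing laws can be exchanged with a part of the noise. It does not involve $F$ and is unchanged if $s$ is multiplied by a constant. If it fails, then for some such multiple and some $F$, the conditional laws on $J$ do not identify the mixture (Proposition A.3).

Let $\mathbb H$ be the space of complex functions which are square integrable with respect to $\varphi$. We regard it as a real Hilbert space with inner product $\operatorname{Re}\int b_1\bar b_2\varphi\,\mathrm dv$. For a measure $P$, put

$$\psi(P,\sigma)(v)=\int\mathrm e^{\mathrm ivy/\sigma}P(\mathrm dy),\qquad
\chi(P,\vartheta)=\left(\int y\,\mathrm dP-\sum_k\pi_k\mu_k,\ \int y^2\,\mathrm dP-\sum_k\pi_k\mu_k^2-\sigma^2\right).$$

Since $\psi(P_\vartheta,\sigma)=a_\vartheta f$, the unknown $f$ can be eliminated between two covariate values. We define

$$R(P,\vartheta;P',\vartheta')=\big(\psi(P,\sigma)a_{\vartheta'}-\psi(P',\sigma')a_\vartheta,\ \chi(P,\vartheta)\big)\in\mathbb H\times\mathbb R^2\tag{3}$$

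and $R_{xy}(\vartheta,\vartheta')=R(P_x,\vartheta;P_y,\vartheta')$. Then

$$R_{xy}(\vartheta_0(x),\vartheta_0(y))=0\qquad\text{for all }x,y\in J.\tag{4}$$

Comparing transforms at two covariate values is the device of Hunter and Young (2012) and Kitamura and Laage (2018). In Equation (3), however, each transform is evaluated on its own unknown frequency scale. We show in the appendix that the tails of $F$ determine these scales up to a common factor. We also show that (R) by itself makes the solution of Equation (4) stable, so that no separate rank condition is needed.

## 3. The estimation algorithm

Put $n=\lceil N^{1/3}\rceil$, $r=\lceil N^{2/3}/\log N\rceil$ and $\rho=1/\log N$. Divide $J$ into intervals $J_1,\dots,J_n$ of equal length with midpoints $x_1,\dots,x_n$. Let $T_j$ consist of the first $r$ indices $t\le N$ with $X_t\in J_j$, or of all of them if there are fewer. Let $\hat P_j$ be the empirical law of $Y_t$, $t\in T_j$.

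(a) *Pilot step*: Let $(\tilde\vartheta_1,\dots,\tilde\vartheta_n)$ be a measurable global minimiser over $\Theta^n$ of

$$Q(\vartheta_1,\dots,\vartheta_n)=\frac1{n^2}\sum_{j,l=1}^n\|R(\hat P_j,\vartheta_j;\hat P_l,\vartheta_l)\|^2.\tag{5}$$

(b) *Correction step*: Pool the intervals by setting

$$\hat A=\frac1n\sum_{j=1}^na_{\tilde\vartheta_j},\qquad\hat B=\frac1n\sum_{j=1}^n\psi(\hat P_j,\tilde\sigma_j),\qquad\hat\Psi(y,\vartheta)(v)=\mathrm e^{\mathrm ivy/\sigma}\hat A(v)-a_\vartheta(v)\hat B(v).$$

Writing $b^{\otimes2}$ for the operator $\langle b,\cdot\rangle b$, define $\hat D_j:\mathbb R^{2M}\to\mathbb H$ and $\hat S_j:\mathbb H\to\mathbb H$ by

$$\hat D_j=-\int\partial_\vartheta\hat\Psi(y,\tilde\vartheta_j)\,\hat P_j(\mathrm dy),\qquad\hat S_j=\int\hat\Psi(y,\tilde\vartheta_j)^{\otimes2}\,\hat P_j(\mathrm dy).$$

With $^*$ denoting the adjoint, let

$$\hat\Gamma_j=\{\hat D_j^*(\hat S_j+\rho)^{-1}\hat D_j\}^{-1}\hat D_j^*(\hat S_j+\rho)^{-1}.\tag{6}$$

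For every $t$ with $X_t\in J_j$, form the pseudo-observation

$$U_t=\tilde\vartheta_j+\hat\Gamma_j\hat\Psi(Y_t,\tilde\vartheta_j)\in\mathbb R^{2M}.\tag{7}$$

(c) *Smoothing step*: Regress $U_t$ on $X_t$ by a local polynomial of degree $q\ge0$ with kernel $K$ and bandwidth $h$. With the usual weights $W_{Nt}$ of that smoother at $x$, this gives

$$\hat\vartheta(x)=\sum_tW_{Nt}U_t.\tag{8}$$

If some $T_j$ has fewer than $r$ elements, or one of the matrices to be inverted is singular, we put $\hat\vartheta(x)=0$. The probability of this event tends to 0.

The regularised weighting (6) of a continuum of moment conditions is taken from Carrasco and Florens (2000). For the efficiency of characteristic function methods in parametric models, compare Feuerverger and McDunnough (1981) and Carrasco, Chernov, Florens, and Ghysels (2007). Equation (7) is a one-step correction, as used in local likelihood by Fan and Chen (1999). Pooling is what makes these tools work for unknown $F$. Each pilot value uses only $r$ observations, but $\hat B-\hat Af$ is of order $N^{-1/2}$ up to logarithms (Lemma A.6).

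*Remark 1* If $M$ is unknown, let $\hat M$ be the smallest number of states for which the minimum of (5) is at most $N^{-1/3}$, with $\hat M=1$ if there is none. Under the conditions of Section 2, $\mathrm{pr}(\hat M=M)\to1$.

*Remark 2* The bias of (8) is that of the same smoother applied to the noise-free values $\vartheta_0(X_t)$. If $\vartheta_0$ is Hölder smooth of order $\beta\in[1,q+1]$, Theorem A.7 therefore gives the rate $N^{-\beta/(2\beta+1)}$. This is the optimal rate of ordinary nonparametric regression (Stone 1980).

## 4. Examples

We assume (J) in this section. All assertions follow from Proposition A.3(c) and (d).

### 4.1. *Two states*

For $M=2$, condition (R) fails if and only if both $\pi_1^0$ and $(m_2-m_1)/s$ are constant on $J$. In that case, the conditional laws on $J$ are those of a one-state model with another innovation law.

In the simulation model of Franke et al. (2011), $s$ is constant and

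$$m_1(x)=0.7x+2\varphi(10x),\qquad m_2(x)=\frac2{1+\mathrm e^{10x}}-1.$$

The difference of these functions is analytic and not constant. Hence (R) holds on every interval where the curves do not meet.

### 4.2. *Several states and parallel trends*

For arbitrary $M$, (R) holds if the derivatives of $m_1/s,\dots,m_M/s$ are pairwise different at one point of $J$.

The trends themselves may be parallel. If all differences $m_k-m_l$ are constant, (R) holds as soon as $s$ is not constant on $J$, whatever the state probabilities are.

Variation in the state probabilities can play the same role. If $\pi_k^0(x)$ is proportional to $\exp(\alpha_k+\beta_kx)$ with pairwise different $\beta_k$, these functions are linearly independent on every interval. Then (R) holds for all trends and volatility functions satisfying (J). The algorithm does not need to know which of these situations applies.

## 5. Conclusion

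Under the conditions of Section 2, all functions in model (1) and the number of states can be estimated without a model for the innovation law. With finite Fisher information, the estimates have the limit distribution available to a statistician who knows that law.

Our results concern a fixed model. They are not uniform near configurations where (R) fails, and they do not cover points where trends meet. For normal innovations, the Gaussian likelihood can be consistent even when (R) fails, because it uses knowledge of $F$. Finally, the criterion (5) is not convex, and we have not studied its numerical minimisation or the finite sample behaviour of (8).

## Appendix

Throughout, $\varepsilon$ has law $F$. In inequalities, $c$ and $C$ are positive constants which do not depend on $N$ or $j$. We repeatedly use that $f$ has no zeros near 0 and that Fourier transforms of compactly supported measures are entire. Hence $f$ may be cancelled from an identity between such transforms, and each nonzero transform of this kind has only isolated zeros.

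### A.1. *The Gaussian quasi likelihood*

With $\vartheta^*=\vartheta_0(x)$, the population criterion of Franke et al. (2011) is

$$L(\vartheta|\vartheta^*)=\int\log\left\{\sum_{k=1}^M\frac{\pi_k}\sigma\varphi\left(\frac{y-\mu_k}\sigma\right)\right\}P_{\vartheta^*}(\mathrm dy).$$

**Proposition A.1** *Let $M\ge2$, and let $F$ be a nonnormal law with mean 0 and variance 1. Then, for Lebesgue almost all $\vartheta^*$ in the interior of $\Theta$, $\vartheta^*$ is not a stationary point of $L(\cdot|\vartheta^*)$.*

*Proof* Fix $\mu_1<\dots<\mu_M$ and $\sigma$. Let $\varphi_k(y)=\varphi((y-\mu_k)/\sigma)$, and let $F_k$ be the law of $\mu_k+\sigma\varepsilon$. Stationarity at $\vartheta^*=(\pi,\mu,\sigma)$, in the direction which increases $\pi_1$ and decreases $\pi_2$, means

$$\Xi(\pi):=\sum_{l=1}^M\pi_l\int\frac{\varphi_1-\varphi_2}{\sum_k\pi_k\varphi_k}\,\mathrm dF_l=0.$$

For complex $\pi_k$ with positive real parts, the integrand is bounded by $1/\operatorname{Re}\pi_1+1/\operatorname{Re}\pi_2$. So $\Xi$ is analytic on $(0,\infty)^M$, and it is homogeneous of degree 0. Its zeros in the simplex therefore form a null set unless $\Xi\equiv0$.

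Suppose that $\Xi\equiv0$. Put $\pi_1=1$, $\pi_2=\tau$, and let the other $\pi_k$ tend to 0. With $\lambda=\varphi_2/\varphi_1$, we get $\int(1-\lambda)(1+\tau\lambda)^{-1}\,\mathrm d(F_1+\tau F_2)=0$, which is equivalent to

$$\int\frac{\lambda}{1+\tau\lambda}\,\mathrm dF_1=\int\frac1{1+\tau\lambda}\,\mathrm dF_2,\qquad\tau>0.$$

Letting $\tau\downarrow0$ shows that $\lambda\,\mathrm dF_1$ is a probability measure. As $\lambda$ is one-to-one, uniqueness of the Stieltjes transform gives $\mathrm dF_2=\lambda\,\mathrm dF_1$. This says that the locally finite measure $F(\mathrm dz)/\varphi(z)$ has period $(\mu_2-\mu_1)/\sigma$. Its periods form a closed subgroup of $\mathbb R$. Since $F$ is not normal, this subgroup is proper and hence countable. The assertion follows from Fubini's theorem. ■

For these $\vartheta^*$, the identification hypothesis in Theorem A.3 of Franke et al. (2011) fails on every parameter set which contains $\vartheta^*$ in its interior.

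### A.2. *Identifiability*

The next lemma deals with the unknown volatility. Part (b) is the linearised version of part (a).

**Lemma A.2** *Assume* (F).

(a) *Let $V,V'$ be bounded and independent of $\varepsilon$, and let $\lambda,\lambda'>0$. If $V+\lambda\varepsilon$ and $V'+\lambda'\varepsilon$ have the same law, then $\lambda=\lambda'$.*

(b) *Let $a$ be the characteristic function of a law $G$ with finite support, and let $b,d$ be Fourier transforms of real signed measures carried by that support. If $\kappa\in\mathbb R$ and*
$$\kappa v\,a(v)f'(v)+\{b(v)+\mathrm iv\,d(v)\}f(v)=0\qquad\text{for all }v,$$
*then $\kappa=0$ and $b=d=0$.*

*Proof* (a) Suppose that $\lambda'<\lambda$ and $|V|,|V'|\le C$. For all large $t$,

$$\mathrm{pr}(|\varepsilon|>t)\le\mathrm{pr}(|V+\lambda\varepsilon|>\lambda t-C)\le\mathrm{pr}\left(|\varepsilon|>\frac{\lambda t-2C}{\lambda'}\right)\le\mathrm{pr}(|\varepsilon|>t+1).$$

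Hence $F$ has bounded support, a contradiction.

(b) Let $[z_-,z_+]$ be the convex hull of the support of $G$. Setting $v=0$ gives $b(0)=0$. So $b(v)/(\mathrm iv)$ is the Fourier transform of a step function which vanishes outside $[z_-,z_+]$. Therefore $b(v)/(\mathrm iv)+d(v)$ is the transform of a finite signed measure $\omega$ on that interval.

Divide the equation by $\mathrm iv$ and use $f'(v)=\mathrm iE(\varepsilon\mathrm e^{\mathrm iv\varepsilon})$. With $V\sim G$ independent of $\varepsilon$, uniqueness of Fourier transforms yields

$$\kappa E\{\varepsilon1_B(V+\varepsilon)\}=-(\omega*F)(B)$$

for all Borel sets $B$. If the support of $F$ is unbounded above, take $B=(z_++t,\infty)$ with $t>0$. Since $z+\varepsilon\in B$ and $z\le z_+$ force $\varepsilon>t$, we obtain

$$|\kappa|\,t\,G\{z_+\}\,\mathrm{pr}(\varepsilon>t)\le|\omega|(\mathbb R)\,\mathrm{pr}(\varepsilon>t).$$

Letting $t\to\infty$ gives $\kappa=0$. If the support is unbounded below, use $B=(-\infty,z_--t)$ instead. Now $b+\mathrm ivd=0$, and linear independence of the functions $\mathrm e^{\mathrm ivz}$ and $v\mathrm e^{\mathrm ivz}$ gives $b=d=0$. ■

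**Proposition A.3** *Assume* (J).

(a) *Let* (F) *and* (R) *hold. Let $\vartheta_x$, $x\in J$, be parameters with ordered means, not necessarily subject to the bounds involving $C_0$. If $R_{xy}(\vartheta_x,\vartheta_y)=0$ for all $x,y\in J$, then $\vartheta_x=\vartheta_0(x)$ on $J$. In particular, up to labelling, the laws $P_x$, $x\in J$, have only one representation of the form* (1) *with at most $M$ states.*

(b) *If* (R) *fails, there are a constant $c>0$ and a standardised finite normal mixture $F$ with the following property. The model with functions $\pi_k^0,m_k,cs$ and innovation law $F$ has the same conditional laws on $J$ as a model with at most $M$ states whose mixing law differs from $\sum_k\pi_k^0(x)\delta_{m_k(x)}$ at every $x\in J$.*

(c) *Condition* (R) *holds if there is an open interval $J'\subseteq J$ with the following property. Whenever $\mathcal C\subseteq\{1,\dots,M\}$ and all $(m_k-m_l)/s$, $k,l\in\mathcal C$, are constant on an open subinterval of $J'$, the functions $\pi_k^0$, $k\in\mathcal C$, are linearly independent on that subinterval.*

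(d) *For $M=2$,* (R) *holds if and only if the pair $(\pi_1^0,(m_2-m_1)/s)$ is not constant on $J$.*

*Proof* (a) Let $\sigma_x$ be the last coordinate of $\vartheta_x$, and put $\lambda_x=s(x)/\sigma_x$. With independent $\varepsilon$, $V_x\sim G_x$ and $V_x'\sim G_{\vartheta_x}$, the first component of the equation says

$$\lambda_x(V_x+\varepsilon)+V_y'\overset{\mathrm d}=\lambda_y(V_y+\varepsilon)+V_x'.$$

By Lemma A.2(a), $\lambda_x=\lambda$ does not depend on $x$. Cancelling $f(\lambda v)$, we see that the laws $H_x$ of $V_x'/\lambda$ satisfy the relations in (R). So $H_x=G_x*\delta_c$, and the mixing law $\sum_k\pi_k\delta_{\mu_k}$ of $\vartheta_x$ equals $\sum_k\pi_k^0(x)\delta_{m_k(x)+cs(x)}$. The two equations $\chi=0$ now give $c=0$ and $\sigma_x=s(x)$. The $m_k(x)$ are distinct and have positive weights, so $\vartheta_x=\vartheta_0(x)$.

The parameters of any other representation satisfy Equation (4) and thus equal $\vartheta_0$. Then $a_xf$ determines $f$.

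(b) Let $(H_x)$ violate (R). Taking means in the relations shows that, after a common translation, $H_x$ and $G_x$ have the same mean for all $x$. They differ for every $x$, since equality at one point would imply equality everywhere by cancellation.

Fix $y$, and let $\bar G,\bar H$ be the centred versions of $G_y,H_y$. Then

$$G_x*\{\bar H*\mathcal N(0,1)\}=H_x*\{\bar G*\mathcal N(0,1)\},\qquad x\in J.$$

Rescale both sides by $s(x)$ and standardise the two laws in braces. This gives the two models, with $c$ the standard deviation of $\bar H*\mathcal N(0,1)$.

(c) Put $w_k=m_k/s$. After shrinking $J'$ finitely many times, each $w_k-w_l$ is either constant on $J'$ or constant on no subinterval. Constancy of the differences partitions the states into classes $\mathcal C$. We write $w_k=w_{\mathcal C}+d_k$ for $k\in\mathcal C$, with constants $d_k$ which are distinct within each class.

Let $(H_x)$ satisfy the relations in (R), and fix $y\in J$. Let $\mathbb G$ be the countable additive group generated by the $d_k$ and the supports of $G_y$ and $H_y$. Let $J''$ be the set of $x\in J'$ for which the cosets $w_{\mathcal C}(x)+\mathbb G$ are pairwise different. Its complement in $J'$ is a countable union of closed nowhere dense sets, so $J''$ is dense in $J'$.

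For $x\in J''$, restrict $G_x*H_y=G_y*H_x$ to the coset $w_{\mathcal C}(x)+\mathbb G$ and translate it to $\mathbb G$. This shows that

$$\sum_{k\in\mathcal C}\pi_k^0(x)\,\delta_{d_k}*H_y$$

is the convolution of $G_y$ with a finitely supported signed measure on $\mathbb G$. By continuity and linear independence, the vectors $(\pi_k^0(x))_{k\in\mathcal C}$, $x\in J''$, span $\mathbb R^{\mathcal C}$. Taking linear combinations, we get $H_y=G_y*\omega$ for a finitely supported signed measure $\omega$ on $\mathbb G$ with total mass 1. Cancelling $G_y$ gives $H_x=G_x*\omega$ for all $x\in J$.

Suppose that $\omega$ has at least two support points. Then $\{d_k;k\in\mathcal C\}+\operatorname{supp}\omega$ has at least $\#\mathcal C+1$ elements $z$. For each of them and $x\in J''$,

$$H_x\{w_{\mathcal C}(x)+z\}=\sum_{k\in\mathcal C}\pi_k^0(x)\,\omega\{z-d_k\}.$$

The right-hand side is a nontrivial linear combination of the $\pi_k^0$, so its zeros in $J'$ form a closed nowhere dense set. By Baire's theorem, there is an $x\in J''$ at which none of these finitely many combinations vanishes. Then $H_x$ has more than $M$ support points, a contradiction. So $\omega$ is a point mass.

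(d) If one of the two functions is not constant, it is strictly monotone on a subinterval, and (c) applies. If both are constant, $H_x=\delta_{m_1(x)/s(x)}$ violates (R). ■

### A.3. *Auxiliary results on stability and on the design*

Since $f$ has two bounded continuous derivatives, the partial derivatives of order $i\le2$ of $a_\vartheta(v)$ and $\psi(P_\eta,\sigma)(v)$ with respect to $(\eta,\vartheta)\in\Theta^2$ are continuous and bounded by $C(1+|v|)^i$. In particular, the maps

$$u(\eta,\vartheta)=\psi(P_\eta,\sigma)-a_\vartheta f\in\mathbb H$$

and $R(P_\eta,\vartheta;P_{\eta'},\vartheta')$ are twice continuously differentiable. The first component of the latter equals

$$u(\eta,\vartheta)a_{\vartheta'}-u(\eta',\vartheta')a_\vartheta.\tag{A1}$$

As $u(\vartheta,\vartheta)=0$, we have $\partial_\eta u=-\partial_\vartheta u=:\Lambda_x$ at $\eta=\vartheta=\vartheta_0(x)$. For a direction $\dot\vartheta$, with $\dot\pi_M=-\sum_{k<M}\dot\pi_k$ and $w_k=m_k/s$,

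$$\Lambda_x\dot\vartheta=\kappa v\,a_xf'+(b+\mathrm ivd)f,\tag{A2}$$

where

$$\kappa=\frac{\dot\sigma}{s(x)},\qquad b=\sum_k\dot\pi_k\mathrm e^{\mathrm ivw_k(x)},\qquad d=\sum_k\frac{\pi_k^0(x)\dot\mu_k}{s(x)}\mathrm e^{\mathrm ivw_k(x)}.$$

Finally, let $A=|J|^{-1}\int_Ja_y\,\mathrm dy$. This function is entire with $A(0)=1$.

**Lemma A.4** *Under* (F), (J) *and* (R), *there is a $c>0$ such that*

$$\|A\,u(\vartheta_0(x),\vartheta)\|\ge c\,|\vartheta-\vartheta_0(x)|\qquad\text{for all }x\in J,\ \vartheta\in\Theta,\tag{A3}$$

*and, for all large $n$ and all $\vartheta_1,\dots,\vartheta_n\in\Theta$,*

$$\frac1{n^2}\sum_{j,l}\|R_{x_jx_l}(\vartheta_j,\vartheta_l)\|^2\ge\frac{c^2}n\sum_j|\vartheta_j-\vartheta_0(x_j)|^2.\tag{A4}$$

*Proof* (a) We begin with a compactness principle. Let $z$ range over a compact metric space and $\theta$ over a compact convex Euclidean set. Let $\Phi(z,\theta)$ be Hilbert space valued, with $\Phi$ and $\partial_\theta\Phi$ jointly continuous, and let $\Phi(z,\theta(z))=0$ for a continuous function $\theta(\cdot)$. Call $z$ *regular* if $\theta(z)$ is the only zero of $\Phi(z,\cdot)$ and the derivative there is injective. Then

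$$\|\Phi(z,\theta)\|\ge c\,|\theta-\theta(z)|$$

for all $\theta$ and all $z$ in some neighbourhood of any given closed set of regular points.

Otherwise, there would be $z_i\to z$, with $z$ regular, and $\theta_i\to\theta$ such that $\|\Phi(z_i,\theta_i)\|/|\theta_i-\theta(z_i)|\to0$. Uniqueness of the zero gives $\theta=\theta(z)$. Any limit of the unit vectors in the directions $\theta_i-\theta(z_i)$ then lies in the kernel of the derivative, a contradiction.

(b) If $u(\vartheta_0(x),\vartheta)=0$, Lemma A.2(a) gives $\sigma=s(x)$. Cancelling $f$ gives $G_\vartheta=G_x$, so $\vartheta=\vartheta_0(x)$. By Equation (A2) and Lemma A.2(b), $\Lambda_x$ is injective. Multiplication by $A$ is injective on $\mathbb H$, so (A3) follows from (a).

(c) Next, let $(\dot\vartheta_x)_{x\in J}$ solve the linearisation of Equation (4). We show that it vanishes. By (A1), $a_y\Lambda_x\dot\vartheta_x=a_x\Lambda_y\dot\vartheta_y$. In the notation of Equation (A2), this reads

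$$(\kappa_x-\kappa_y)v\,a_xa_yf'+\{(b_xa_y-b_ya_x)+\mathrm iv(d_xa_y-d_ya_x)\}f=0.$$

Lemma A.2(b) with $G=G_x*G_y$ gives $b_xa_y=b_ya_x$ and $d_xa_y=d_ya_x$ for all $x,y$.

Let $\omega_x$ be the signed measure with transform $d_x$. Setting $v=0$ shows that its total mass $\alpha$ does not depend on $x$. Fix $y$ and $v_0>0$ with $|a_y|\ge1/2$ on $[-v_0,v_0]$. On this interval, $d_x=a_xd_y/a_y$ is bounded uniformly in $x$. The Gram matrix of the functions $\mathrm e^{\mathrm ivw_k(x)}$ in $L^2[-v_0,v_0]$ is positive definite and continuous in $x\in J$. So the masses of $\omega_x$ are uniformly bounded.

The $\pi_k^0$ are bounded away from 0 on $J$. For small $\tau>0$, the measures

$$H_x=G_x+\tau(\omega_x-\alpha G_x)$$

are therefore probability measures with the same supports as the $G_x$, and they satisfy the relations in (R). Hence $H_x$ is a translate of $G_x$ with the same support, so $H_x=G_x$. Thus $d_x=\alpha a_x$.

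The same argument gives $b_x=b_x(0)a_x=0$. So $\dot\pi_k=0$ and $\dot\mu_k=\alpha s(x)$ for all $k$. The two linearised equations $\chi=0$ now give $\alpha=0$ and $\dot\sigma=0$.

(d) We reduce the equations to finitely many points. Fix $y_1\in J$. For a finite set $\mathcal E\subset J$ containing $y_1$, the $\mathcal E$-system consists of the equations $R_{xy}(\vartheta_x,\vartheta_y)=0$, $x,y\in\mathcal E$. Let $\mathcal V_{\mathcal E}\subseteq\mathbb R^{2M}$ be the space of values at $y_1$ of the solutions of its linearisation at $\vartheta_0$.

Because $\Lambda_y$ is injective, the linearised equation for $(y,y_1)$ determines $\dot\vartheta_y$ from $\dot\vartheta_{y_1}$. An element of all the $\mathcal V_{\mathcal E}$ therefore extends to a solution on $J$ and vanishes by (c). The spaces $\mathcal V_{\mathcal E}$ decrease as $\mathcal E$ grows. Choosing $\mathcal E_1$ with $\dim\mathcal V_{\mathcal E_1}$ minimal, we get $\mathcal V_{\mathcal E_1}=\{0\}$. So every $\mathcal E$-system with $\mathcal E\supseteq\mathcal E_1$ has an injective derivative at the true value. In particular, the true value is the only zero of the $\mathcal E_1$-system in some open neighbourhood $\mathcal U\subseteq\Theta^{\mathcal E_1}$.

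In the compact product space $\Theta^J$, consider the closed set of families whose restriction to $\mathcal E_1$ lies outside $\mathcal U$. By Proposition A.3(a), it is covered by the open sets $\{R_{xy}(\vartheta_x,\vartheta_y)\ne0\}$. Finitely many of them suffice. Adding their indices to $\mathcal E_1$ gives a set $\mathcal E=\{y_1,\dots,y_L\}$.

Every zero of the $\mathcal E$-system agrees with $\vartheta_0$ on $\mathcal E_1$. By (A1) for the pair $(y,y_1)$ and by (b), it then agrees with $\vartheta_0$ at every $y\in\mathcal E$. For the same reason, uniqueness of the zero and injectivity of the derivative persist if we add an arbitrary point $z_0\in J$ with its own unknown.

(e) Apply (a) to the closed set $J\times\{(y_1,\dots,y_L)\}\subseteq J^{L+1}$. We obtain a $\delta>0$ such that

$$|\theta_0-\vartheta_0(z_0)|^2\le C\sum_{0\le i\ne l\le L}\|R_{z_iz_l}(\theta_i,\theta_l)\|^2$$

for all $\theta_0,\dots,\theta_L\in\Theta$ and all $z_0,\dots,z_L\in J$ with $|z_i-y_i|\le\delta$ for $i\ge1$. The equations with $i=l$ can be omitted because they follow from the others.

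Average this inequality over all admissible choices of $z_0,\dots,z_L$ among the midpoints, taking $\theta_i=\vartheta_j$ when $z_i=x_j$. For large $n$, each $z_i$ ranges over at least a fixed fraction of the midpoints. So each pair $(z_i,z_l)$ takes any given value with frequency at most $C/n^2$, and (A4) follows. ■

**Lemma A.5** *Condition* (D) *holds in each of the following cases.*

(i) *The $X_t$ are i.i.d. with a density which is continuous and positive on $J$.*

(ii) *$X_t=Y_{t-1}$, the process is stationary, $\inf_{\mathbb R}s>0$, and $F$ has a bounded, continuous, everywhere positive density.*

*Proof* In both cases, $\{X_t\}$ is a stationary Markov chain. Its transition density $p(y|z)$ is bounded on $J\times\mathbb R$, and it is continuous and positive in $y\in J$. The chain is ergodic, in case (ii) because the transition density is positive everywhere. The function $g(y)=Ep(y|X_1)$ is continuous and positive on $J$.

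Apply the ergodic theorem to $p(y|X_t)$ at finitely many $y$, and to the modulus of continuity of $p(\cdot|X_t)$ on $J$, whose mean tends to 0 by dominated convergence. This shows that $N^{-1}\sum_{t=2}^Np(y|X_{t-1})\to g(y)$ uniformly on $J$, almost surely.

We may assume $\gamma<1$. Divide $J$ into cells of equal length $\delta$ of order $N^{\gamma/2-1}$. For a cell $I$,

$$\sum_{t=2}^N\left\{1_I(X_t)-\int_Ip(y|X_{t-1})\,\mathrm dy\right\}$$

is a martingale with increments bounded by 1 and predictable quadratic variation at most $V=CN\delta$. By Freedman (1975), such a martingale exceeds $\lambda$ in absolute value with probability at most $2\exp\{-\lambda^2/(2V+2\lambda)\}$. Take $\lambda=\tau N\delta$ for fixed $\tau>0$ and sum over the $O(N)$ cells. This proves the convergence in (D) uniformly over the cells. An interval of length at least $N^{\gamma-1}$ differs from a union of cells by at most two cells, whose relative contribution tends to 0. ■

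### A.4. *The pilot estimate*

We write $O^*(\alpha_N)$ for a quantity which is $O_p(\alpha_N\log^CN)$ for some $C$. Inequalities between random quantities are understood to hold for all $j$ simultaneously, on events with probability tending to 1. By (D), these events may be chosen such that $\#T_j=r$ for all $j$.

For a signed measure $\nu$, define the seminorm

$$\|\nu\|_\circ=\left|\int y\,\mathrm d\nu\right|+\left|\int y^2\,\mathrm d\nu\right|+\sup_{C_0^{-1}\le\sigma\le C_0}\ \sum_{i=0}^1\big\|(1+|v|)\,\partial_\sigma^i\psi(\nu,\sigma)\big\|.$$

The derivative bounds of Section A.3 give $\|P_x-P_y\|_\circ\le C|x-y|$ on $J$. If the $k_t$ are bounded, $\mathcal F_t$-measurable and vanish unless $X_t\in J$, then

$$E\Big\|\sum_tk_t(\delta_{Y_t}-P_{X_t})\Big\|_\circ^2\le C\sum_tEk_t^2.\tag{A5}$$

To see this, bound the supremum by the Sobolev inequality $\sup_\sigma\|b(\sigma)\|^2\le C\int(\|b\|^2+\|b'\|^2)\,\mathrm d\sigma$. For $i\le2$, we have $|\partial_\sigma^i\mathrm e^{\mathrm ivy/\sigma}|\le C(1+v^2)(1+y^2)$. So (A5) follows from the orthogonality of martingale differences and the bounded fourth moments of the $P_x$, $x\in J$.

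Put

$$\Psi(y,\vartheta)=A\,(\mathrm e^{\mathrm ivy/\sigma}-a_\vartheta f),\qquad\xi_j=\frac1r\sum_{t\in T_j}(\delta_{Y_t}-P_{X_t}),$$

and, with the Hilbert–Schmidt norm in the last term,

$$e_j'=N^{-1/3}+\|\xi_j\|_\circ+\left\|\int\Psi(y,\vartheta_0(x_j))^{\otimes2}\,\xi_j(\mathrm dy)\right\|.$$

Define

$$\bar e^{\,2}=\frac1n\sum_je_j'^{\,2},\qquad e_j=e_j'+\bar e,\qquad e_*^2=\sum_je_j^2.$$

Since $\{t\in T_j\}\in\mathcal F_t$ and $\|\Psi\|\le2$, inequality (A5) and martingale orthogonality give

$$\max_jEe_j^2\le CN^{-2/3}\log N,\qquad\bar e=O^*(N^{-1/3}),\qquad\max_je_j\le e_*=O^*(N^{-1/6}).\tag{A6}$$

Moreover, $\|\hat P_j-P_{x_j}\|_\circ\le Ce_j$.

**Lemma A.6** *Under* (F), (J), (D) *and* (R), *we have $\mathrm{pr}(\hat M=M)\to1$,*

$$|\tilde\vartheta_j-\vartheta_0(x_j)|\le Ce_j,\qquad|\hat A(v)-A(v)|\le C(1+|v|)\bar e,\qquad\|(1+|v|)(\hat B-Af)\|\le C\bar e,\tag{A7}$$

*and*

$$\|\hat B-\hat Af\|=O^*(N^{-1/2}).\tag{A8}$$

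*Proof* Arrays indexed by $j$ or by $(j,l)$ are given the root mean square norm and the corresponding inner product. Let $\hat{\mathcal R}$ be the map on $\Theta^n$ with entries $R(\hat P_j,\vartheta_j;\hat P_l,\vartheta_l)$, so that $Q=\|\hat{\mathcal R}\|^2$. Let $\mathcal R$ be the same map with $P_{x_j}$ in place of $\hat P_j$. Write $\tilde\vartheta=(\tilde\vartheta_j)_j$ and $\vartheta^0=(\vartheta_0(x_j))_j$.

(a) The $(j,l)$ entry of $\hat{\mathcal R}-\mathcal R$ and its first derivatives are bounded by $C(e_j+e_l)$. Hence $\|\hat{\mathcal R}-\mathcal R\|\le C\bar e$ on $\Theta^n$. As $\mathcal R(\vartheta^0)=0$, minimality of $\tilde\vartheta$ and (A4) give

$$\|\hat{\mathcal R}(\tilde\vartheta)\|\le C\bar e,\qquad\|\tilde\vartheta-\vartheta^0\|\le C\bar e.\tag{A9}$$

The bounds for $\hat A$ and $\hat B$ in (A7) follow by Lipschitz continuity, since $n^{-1}\sum_ja_{x_j}$ is a Riemann sum for $A$ with error at most $C(1+|v|)/n$.

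By (A9), the minimum of $Q$ with $M$ states is $O^*(N^{-2/3})$. A parameter with fewer states can be represented in $\Theta$ with $\pi_M=0$, and it is then bounded away from $\vartheta_0(J)$. By (A4), the corresponding minimum of $Q^{1/2}$ is at least $c-C\bar e$. This proves the assertion on $\hat M$.

(b) Fix all arguments of $Q$ except the $j$th at their minimising values. The part of $nQ$ which depends on the $j$th argument is

$$Q_j(\vartheta)=\frac2n\sum_{l\ne j}\|\psi(\hat P_j,\sigma)a_{\tilde\vartheta_l}-\psi(\hat P_l,\tilde\sigma_l)a_\vartheta\|^2+|\chi(\hat P_j,\vartheta)|^2.$$

At $\vartheta=\tilde\vartheta_j$, the omitted term $l=j$ vanishes. So Jensen's inequality, minimality and (A9) yield

$$\|\psi(\hat P_j,\tilde\sigma_j)\hat A-\hat Ba_{\tilde\vartheta_j}\|^2\le Q_j(\tilde\vartheta_j)\le Q_j(\vartheta_0(x_j))\le Ce_j^2.$$

The function on the left differs from $A\,u(\vartheta_0(x_j),\tilde\vartheta_j)$ by at most $Ce_j$ in norm. Now (A3) gives the first bound in (A7).

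(c) Let $\bar\vartheta_j=r^{-1}\sum_{t\in T_j}\vartheta_0(X_t)$, and let $\zeta_j=(\zeta_j^{(1)},\zeta_j^{(2)})\in\mathbb H\times\mathbb R^2$ with

$$\zeta_j^{(1)}=\psi(\xi_j,s(x_j)),\qquad\zeta_j^{(2)}=\int(y,y^2)\,\xi_j(\mathrm dy).$$

Insert $\hat P_j=\xi_j+r^{-1}\sum_{t\in T_j}P_{X_t}$ and expand $u$ around $(\vartheta_0(x_j),\vartheta_0(x_j))$. This gives

$$\psi(\hat P_j,\tilde\sigma_j)-a_{\tilde\vartheta_j}f=\zeta_j^{(1)}-\Lambda_{x_j}(\tilde\vartheta_j-\bar\vartheta_j)+O(e_j^2)\qquad\text{in }\mathbb H.\tag{A10}$$

Let $\mathcal L$ be the derivative of $\mathcal R$ at $\vartheta^0$, and let $\mathcal K$ be the linear map

$$(\mathcal K\zeta)_{jl}=\big(\zeta_j^{(1)}a_{x_l}-\zeta_l^{(1)}a_{x_j},\ \zeta_j^{(2)}\big).$$

Both operators are deterministic, and their norms are bounded in $n$. By (A4), $\mathcal L^*\mathcal L\ge c^2$.

The function $R(P_\eta,\vartheta;P_{\eta'},\vartheta')$ vanishes for $(\eta,\eta')=(\vartheta,\vartheta')$. There, its derivatives with respect to these two pairs are negatives of each other. So the expansion used for Equation (A10) also shows that the $(j,l)$ entry of

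$$\hat{\mathcal R}(\tilde\vartheta)-\mathcal K\zeta-\mathcal L(\tilde\vartheta-\bar\vartheta)$$

is $O(e_j^2+e_l^2)$. The norm of this array is at most $Ce_*\bar e$.

By (A6) and (A7), $\tilde\vartheta$ is an interior point of $\Theta^n$. Hence $\hat{\mathcal L}^*\hat{\mathcal R}(\tilde\vartheta)=0$, where $\hat{\mathcal L}$ is the derivative of $\hat{\mathcal R}$ at $\tilde\vartheta$. The entrywise bounds in (a) and (A7) give $\|\hat{\mathcal L}-\mathcal L\|\le Ce_*$. With (A9), we get $\|\mathcal L^*\hat{\mathcal R}(\tilde\vartheta)\|\le Ce_*\bar e$, and therefore

$$\|\tilde\vartheta-\bar\vartheta+(\mathcal L^*\mathcal L)^{-1}\mathcal L^*\mathcal K\zeta\|\le Ce_*\bar e=O^*(N^{-1/2}).$$

(d) Averaging Equation (A10) over $j$ now gives

$$\hat B-\hat Af=\frac1n\sum_j\zeta_j^{(1)}+\frac1n\sum_j\Lambda_{x_j}\big[(\mathcal L^*\mathcal L)^{-1}\mathcal L^*\mathcal K\zeta\big]_j+O^*(N^{-1/2}).$$

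The first term is a martingale with at most $nr$ nonzero increments, each of norm at most $2/(nr)$. Its mean squared norm is at most $4/(nr)$.

For the second term, fix $v$. By Equation (A2), its real and imaginary parts at $v$ are deterministic linear functionals of $\zeta$ with norm at most $C(1+|v|)$. Each can thus be written as $n^{-1}\sum_j\langle\alpha_j,\zeta_j\rangle$, with deterministic $\alpha_j$ satisfying $n^{-1}\sum_j\|\alpha_j\|^2\le C(1+v^2)$. The sets $T_j$ are disjoint, so martingale orthogonality bounds the second moment by $C(1+v^2)/(nr)$. Integrating against $\varphi$ and using $nr\ge N/\log N$ proves Equation (A8). ■

### A.5. *Asymptotic normality and adaptivity*

For $z\in J$, let

$$D_z=A\Lambda_z,\qquad S_z=\int\Psi(y,\vartheta_0(z))^{\otimes2}P_z(\mathrm dy),$$

and define $\Gamma_z$ from $D_z$ and $S_z$ as in Equation (6). Let

$$K_q(u)=\sum_{i=0}^q(\Omega^{-1})_{0i}\,u^iK(u),\qquad\Omega=\left(\int u^{i+l}K(u)\,\mathrm du\right)_{0\le i,l\le q},$$

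be the equivalent kernel of the local polynomial smoother. Note that $K_0=K_1=K$.

**Theorem A.7** *Let the data follow model* (1), *and assume* (K), (F), (J), (D) *and* (R). *Let $x$ be an interior point of $J$, and let $N^{\gamma-1}\le h\le N^{-\gamma}$ for some $\gamma>0$.*

(i) *The limit $\Sigma(x)=\lim_{\tau\downarrow0}\{D_x^*(S_x+\tau)^{-1}D_x\}^{-1}$ exists, possibly as a singular matrix, and*

$$\sqrt{Nh}\left\{\hat\vartheta(x)-\sum_tW_{Nt}\vartheta_0(X_t)\right\}\xrightarrow{\ \mathrm d\ }\mathcal N\left(0,\ \frac{\int K_q^2(u)\,\mathrm du}{g(x)}\,\Sigma(x)\right).$$

(ii) *If $F$ has an absolutely continuous density $p$ with $\int(1+z^2)\,p'(z)^2/p(z)\,\mathrm dz<\infty$, then $\Sigma(x)=\mathcal I(x)^{-1}$. Here $\mathcal I(x)$ is the Fisher information at $\vartheta_0(x)$ of the family $\{P_\vartheta\}$ with $F$ known.*

(iii) *$\hat\vartheta(x)$ is consistent. If $\vartheta_0$ is Hölder smooth of order $\beta\in[1,q+1]$ near $x$, then*
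$$\hat\vartheta(x)-\vartheta_0(x)=O_p\big(h^\beta+(Nh)^{-1/2}\big).$$
*If $q=1$, $\vartheta_0$ is twice continuously differentiable near $x$, $Nh^5$ is bounded and the condition in* (ii) *holds, then Equation* (2) *holds.*

*All assertions remain true if $M$ is replaced by $\hat M$ in the algorithm.*

*Proof* The last sentence follows from Lemma A.6, so we take $M$ as known.

(a) We first control the estimated operators. The map $z\mapsto D_z$ is Lipschitz on $J$. So is $z\mapsto S_z$, because $\Psi$ is bounded, Lipschitz in $y$, and Lipschitz in $\vartheta$ with constant $C(1+|y|)$.

We have $\hat D_j=\hat B\,\partial_\vartheta a_\vartheta-\hat A\,\partial_\vartheta\psi(\hat P_j,\sigma)$ at $\vartheta=\tilde\vartheta_j$. Replacing $\hat A,\hat B,\hat P_j,\tilde\vartheta_j$ by $A,Af,P_{x_j},\vartheta_0(x_j)$ gives $D_{x_j}$. By (A7), $\|\hat D_j-D_{x_j}\|\le Ce_j$.

Also by (A7), $\|\hat\Psi(y,\tilde\vartheta_j)-\Psi(y,\vartheta_0(x_j))\|\le C(1+|y|)e_j$. Both functions have norm at most 2, and $\int y^2\,\mathrm d\hat P_j\le C$. With the last term in the definition of $e_j'$, this gives $\|\hat S_j-S_{x_j}\|\le Ce_j$.

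By (A3), $D_z^*D_z\ge c^2$, and hence $\hat D_j^*\hat D_j\ge c^2/2$. Since $0\le S_z,\hat S_j\le4$ and $\rho\le1$, the matrices inverted in $\Gamma_z$ and $\hat\Gamma_j$ are at least $c^2/10$. The resolvent identity now yields

$$\|\hat\Gamma_j\|+\|\Gamma_z\|\le\frac C\rho,\qquad\|\hat\Gamma_j-\Gamma_{x_j}\|\le\frac{Ce_j}{\rho^3},\qquad\|\Gamma_z-\Gamma_x\|\le\frac{C|z-x|}{\rho^3}.\tag{A11}$$

(b) For $X_t\in J_j$, we have the identity

$$\hat\Psi(Y_t,\tilde\vartheta_j)=\hat A\,\psi(\delta_{Y_t}-P_{X_t},\tilde\sigma_j)+\hat A\,u(\vartheta_0(X_t),\tilde\vartheta_j)-a_{\tilde\vartheta_j}(\hat B-\hat Af).$$

By Taylor's formula, (A7) and (a), the middle term equals $\hat D_j\{\vartheta_0(X_t)-\tilde\vartheta_j\}+O(e_j^2)$. As $\hat\Gamma_j\hat D_j$ is the identity,

$$U_t-\vartheta_0(X_t)=\hat\Gamma_j\hat A\,\psi(\delta_{Y_t}-P_{X_t},\tilde\sigma_j)+O\big(\rho^{-1}\{e_j^2+\|\hat B-\hat Af\|\}\big).\tag{A12}$$

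Let $k$ be a bounded Riemann integrable function with compact support, and put $k_t=k((X_t-x)/h)$. We sum Equation (A12) with these weights.

The window around $x$ meets a deterministic set of at most $C(1+nh)$ intervals $J_j$. By (D), each of them contains at most $CN\min(h,1/n)$ points with $k_t\ne0$. By (A6) and (A8), the sum of the remainders is therefore

$$O^*\big(Nh\{N^{-2/3}+N^{-1/2}\}\big)=\sqrt{Nh}\;O^*(h^{1/2})=o_p(\sqrt{Nh}).$$

The leading terms add up to $\sum_j\hat\Gamma_j\hat A\,\psi(\nu_j,\tilde\sigma_j)$, where

$$\nu_j=\sum_{t:\,X_t\in J_j}k_t(\delta_{Y_t}-P_{X_t}).$$

By (A5), $\sum_jE\|\nu_j\|_\circ^2\le CNh$. Replace $\hat\Gamma_j,\hat A,\tilde\sigma_j$ by $\Gamma_{x_j},A,s(x_j)$. By (A7), (A11) and the Cauchy–Schwarz inequality, this changes the sum by at most

$$\frac C{\rho^3}\sum_je_j\|\nu_j\|_\circ\le\frac{Ce_*}{\rho^3}\Big(\sum_j\|\nu_j\|_\circ^2\Big)^{1/2}=o_p(\sqrt{Nh}).$$

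With $\Delta_t=\Gamma_{x_j}A\,\psi(\delta_{Y_t}-P_{X_t},s(x_j))$ for $X_t\in J_j$, we have shown that

$$\sum_tk_t\{U_t-\vartheta_0(X_t)\}=\sum_tk_t\Delta_t+o_p(\sqrt{Nh}).\tag{A13}$$

(c) The $\Delta_t$ are martingale differences bounded by $C/\rho$. By (A11), their conditional covariance on $\{k_t\ne0\}$ is

$$\Gamma_xS_x\Gamma_x^*+O\big(\rho^{-4}(h+1/n)\big)=\Gamma_xS_x\Gamma_x^*+o(1).$$

The positive definite matrices $\mathcal I_\tau=D_x^*(S_x+\tau)^{-1}D_x$ increase as $\tau\downarrow0$. So their inverses decrease to a limit $\Sigma(x)$. Since $\Gamma_xD_x$ is the identity, the Gauss–Markov inequality gives $\Gamma_x(S_x+\tau)\Gamma_x^*\ge\mathcal I_\tau^{-1}$ for every $\tau>0$, with equality for $\tau=\rho$. Letting $\tau\downarrow0$ for fixed $\rho$, we find

$$\Sigma(x)\le\Gamma_xS_x\Gamma_x^*\le\mathcal I_\rho^{-1}.$$

Thus $\Gamma_xS_x\Gamma_x^*\to\Sigma(x)$ as $N\to\infty$.

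By (D) and approximation with step functions, $(Nh)^{-1}\sum_tk_t^2\to g(x)\int k^2$ in probability. We now use the martingale central limit theorem: a martingale difference array which satisfies the conditional Lindeberg condition, and whose conditional variances have a sum converging in probability to a constant, has a normal limit with that variance (Hall and Heyde 1980, Corollary 3.1). The Lindeberg condition holds because $\rho^{-1}(Nh)^{-1/2}\to0$. With the Cramér–Wold device,

$$\frac1{\sqrt{Nh}}\sum_tk_t\Delta_t\xrightarrow{\ \mathrm d\ }\mathcal N\left(0,\ g(x)\int k^2(u)\,\mathrm du\;\Sigma(x)\right).\tag{A14}$$

With $u_t=(X_t-x)/h$, the local polynomial weights are

$$W_{Nt}=\frac1{Nh}\sum_{i=0}^q(\Omega_N^{-1})_{0i}\,u_t^iK(u_t),\qquad(\Omega_N)_{il}=\frac1{Nh}\sum_tu_t^{i+l}K(u_t),$$

and $\Omega_N\to g(x)\Omega$ in probability by (D). Apply (A13) and (A14) to $k(u)=u^iK(u)$. This shows that $\Omega_N$ may be replaced by its limit in $\sum_tW_{Nt}\{U_t-\vartheta_0(X_t)\}$, with error $o_p((Nh)^{-1/2})$. Applying them to $k=K_q/g(x)$ then proves (i).

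(d) Under the condition in (ii), let $\ell$ be the score vector of $\{P_\vartheta\}$ at $\vartheta_0(x)$. Its components for the state probabilities are bounded. By the Cauchy–Schwarz inequality, the other components lie in $L^2(P_x)$, and $p'(z)$ and $zp'(z)$ are integrable. Integration by parts and Equation (A2) give

$$(\Lambda_x\dot\vartheta)(v)=\int\mathrm e^{\mathrm ivy/s(x)}\,\ell(y)^{\mathrm T}\dot\vartheta\;P_x(\mathrm dy).$$

Setting $v=0$ shows that $\int\ell\,\mathrm dP_x=0$. Define an operator from the real space $L^2(P_x)$ to $\mathbb H$ by

$$Tb=\int\Psi(y,\vartheta_0(x))\,b(y)\,P_x(\mathrm dy)=A\int\mathrm e^{\mathrm ivy/s(x)}\left\{b(y)-\int b\,\mathrm dP_x\right\}P_x(\mathrm dy).$$

Then $S_x=TT^*$ and $D_x\dot\vartheta=T(\ell^{\mathrm T}\dot\vartheta)$. Since $A\ne0$ almost everywhere, uniqueness of Fourier transforms shows that the kernel of $T$ consists of the constants. The function $b=\ell^{\mathrm T}\dot\vartheta$ is orthogonal to that kernel. By the spectral theorem, as $\tau\downarrow0$,

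$$\dot\vartheta^{\mathrm T}\mathcal I_\tau\dot\vartheta=\big\langle b,\ T^*T(T^*T+\tau)^{-1}b\big\rangle\longrightarrow\int b^2\,\mathrm dP_x=\dot\vartheta^{\mathrm T}\mathcal I(x)\dot\vartheta.$$

So $\mathcal I(x)\ge\mathcal I_1$ is positive definite, and $\Sigma(x)=\mathcal I(x)^{-1}$. This proves (ii).

(e) The weights $W_{Nt}$ reproduce polynomials of degree $q$, vanish unless $|X_t-x|\le Ch$, and satisfy $\sum_t|W_{Nt}|=O_p(1)$. Taylor's formula gives $\sum_tW_{Nt}\vartheta_0(X_t)-\vartheta_0(x)=O_p(h^\beta)$, and $\beta=1$ is always available by (J). For $q=1$, we have $\sum_tW_{Nt}u_t^2\to\int u^2K(u)\,\mathrm du$ in probability. If $\vartheta_0$ is twice continuously differentiable, the difference is therefore

$$\frac{h^2}2\vartheta_0''(x)\int u^2K(u)\,\mathrm du+o_p(h^2).$$

Together with (i) and (ii), this proves (iii). ■
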